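# Decision Consistency in Multi-Period Operating-Room Capacity Allocation: One Urgency Tier per Period Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital that plans operating-room (OR) capacity from a point forecast can train that forecast on the value of the resulting plan. A recent thesis proves that such decision-focused training recovers the optimal allocation for one period and two specialties, provided some predictor in the class is already decision-optimal.

We treat the general model, with $T$ periods, any number of specialties and surgeons, and limits on surgeon availability. Suppose every surgeon has a demand class in each of $C$ separated tiers of positive waiting penalty; $C=1$ always qualifies. We use i.i.d. data, exact empirical optimization over slowly growing classes, and a Lipschitz tie-breaking rule that we construct. For every demand distribution, training then attains in the limit at least $\min\{1,C/T\}$ of the optimal gain over serving nobody. It is therefore decision-consistent when $T\le C$, and at any longer horizon once $T-C$ classes with no real demand are added.

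The factor is best possible when penalties may vary by specialty, capacities may vary by period, and idle capacity follows a fixed default plan. Under the same conditions we determine the best factor without surgeon limits; for one tier it is $1/(1+\frac12+\dots+\frac1T)$. We also give finite-sample bounds for Lipschitz parametric classes.

# 1 Introduction

OR time is divided among specialties before their workloads are known. A common practice is to forecast the workloads and solve a deterministic planning model. Decision-focused learning (DFL) keeps that model and chooses the predictor whose plans would have performed best on past data.

## 1.1 Setting and Research Problem

Our starting point is the thesis [S]. Its Theorem 4.1 shows that DFL converges to the best predictor in a class, assuming that ties in the planning model are broken continuously. Its Theorem 5.1 shows convergence to the true optimal policy. That result covers one period, two specialties with one class each, and no surgeon limits. It assumes continuous demand densities and decision-realizability, and it uses strong concavity to obtain convergence of the allocations. Decision consistency and finite-sample rates for the general model are left open in [S, Chapter 8].

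The obstacle is realizability. With several periods, the optimal allocation may not be induced by any forecast. This already happens in the two-class model of [S] with two periods (Section 5.5). We therefore ask when forecasts can reach the optimum, and how much value they can guarantee otherwise.

## 1.2 Contributions

We make three contributions.

First, we extend decision consistency to the general model whenever the horizon $T$ is at most the number $C$ of urgency tiers (Theorem 5.1). With a Lipschitz tie-breaking rule and slowly growing classes, no realizability, density, moment or strong-concavity assumption is needed. Adding empty classes gives the same conclusion at every horizon (Corollary 5.1).

Second, we determine the worst-case fraction of the optimal gain that point forecasts attain.

| Hospital | Guaranteed fraction | Best possible? |
|---|---|---|
| General | $\min\{1,C/T\}$ | Yes |
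| No surgeon limits | $\alpha(T,C)$, defined in (5.4) | Yes |
| Constant capacities | $1/12$ | Not claimed |
| Constant capacities, no surgeon limits | $1-2/C$ | Not claimed |

The guarantees hold for every continuous tie-breaking rule. The matching examples use specialty-specific penalties and time-varying capacities. They apply to every rule under which idle capacity follows a fixed default plan.

Third, we construct a Lipschitz tie-breaking rule and derive finite-sample bounds for a Lipschitz class with $p$ parameters. The estimation error is of order $\sqrt{p\log N/N}$. Under quadratic growth and realizability, the regret is of order $p\log N/N$.

# 2 Related Work

Two bodies of work bear on the problem: learning for optimization, and surgical planning.

## 2.1 Data-driven optimization under uncertainty

Dias Garcia et al. (2025) prove in-class consistency for forecasts trained through linear programs with uncertain right-hand sides. They also suggest lexicographic tie-breaking. Finite-sample bounds are known for uncertain linear objectives (El Balghiti et al., 2019; Hu et al., 2022) and for the newsvendor (Han et al., 2023). Our Section 4 applies standard concentration arguments, together with a cycle-decomposition argument of the kind used by Granot and Veinott (1985).

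The closest work asks whether an optimal point forecast exists. Homem-de-Mello et al. (2024) show that one scenario can reproduce an optimal decision of a two-stage program with fixed recourse and costs. Schutte et al. (2026) point out that this can fail when part of the right-hand side is fixed, as our capacities are. They also observe that a surjective forecast-to-decision map suffices, and they propose proxies based on several scenarios or on projection. Corollary 5.1 follows that principle while keeping a planning model of the original form.

Cameron et al. (2022) give examples in which end-to-end point prediction is optimal and examples in which it is not. Er and Liu (2025) give existence conditions for decision-corrected forecasts in newsvendor and service-capacity models. Liu (2026) notes that a forecast of lower dimension than the decision will generally be insufficient, and Proposition 5.2 makes this precise for our model. Our addition to this line is a threshold that does not depend on the demand distribution, together with the exact worst-case loss beyond it.

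Two devices in the proof of Theorem 5.2 are borrowed. Its harmonic weights are the equal-revenue construction from pricing (see Goldberg et al., 2006). Its randomly shifted geometric grid is standard in approximation algorithms (see Goemans and Kleinberg, 1998).

## 2.2 Surgical planning

Beliën and Demeulemeester (2007) study master surgical schedules under uncertainty, and Patrick et al. (2008) study the allocation of capacity among priority classes. The model below and the use of DFL in it are due to [S].

# 3 The Model

Let $\mathcal S$ be a set of $S$ specialties, and let $\mathcal K_s\neq\emptyset$ be the surgeons of specialty $s$. A *job* $j=(k,c)$ is a demand class $c$ of surgeon $k$, and every surgeon has at least one job. Job $j$ has reward $r_j\ge0$ and waiting penalty $\beta_j>0$. This covers both the shared class coefficients of [S, Chapter 3] and the specialty-specific coefficients of [S, Chapters 5 and 7].

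## 3.1 Deterministic Setting

In period $t\in[T]$, the room capacity is $B^t\ge0$ and surgeon $k$ can work for at most $a_k^t\ge0$. Write $n_t=T-t+1$. Serving one unit of job $j$ in period $t$ is worth
$$\nu_j^t=r_j+n_t\beta_j .$$
A *schedule* for demand $d\ge0$ is an array $X\ge0$ with
$$\sum_tX_j^t\le d_j,\qquad \sum_cX_{k,c}^t\le a_k^t,\qquad \sum_jX_j^t\le B^t. \tag{3.1}$$
It is *optimal* if it maximizes $\nu\cdot X$. Its load is $\operatorname{load}(X)_s^t=\sum_{k\in\mathcal K_s}\sum_cX_{k,c}^t$.

The first-stage allocations form the polytope $\mathcal Y=\{Y\ge0:\sum_sY_s^t\le B^t\ \forall t\}$. The *gain* of an allocation is
$$G(Y,d)=\max\{\nu\cdot X:\ X\text{ satisfies (3.1)},\ \operatorname{load}(X)\le Y\}.$$
In the notation of [S], with unit block length, $G(Y,d)=P(Y,d)-P(0,d)$. Thus $G$ and $P$ give the same optimizers and the same regrets.

Put $\bar\nu=\max_j\nu_j^1$, $\bar B=\sum_tB^t>0$ and $V=\bar\nu\bar B$. The function $G$ is nondecreasing. Removing excess work from a schedule shows that
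$$0\le G\le V,\qquad |G(Y,d)-G(Y',d')|\le\bar\nu\big(\|Y-Y'\|_1+\|d-d'\|_1\big). \tag{3.2}$$

A *selection*, or tie-breaking rule, is a map $Y^*(d)\in\arg\max_{Y\in\mathcal Y}G(Y,d)$. For each $d$, some optimal schedule has load at most $Y^*(d)$.

We call a selection *anchored* if there is a fixed $Y_0\in\mathcal Y$ such that, for each $d$, some optimal schedule $X$ satisfies
$$Y^*(d)\le\operatorname{load}(X)+Y_0 .$$
This says that idle capacity follows a default plan. The two-class map of [S], which gives idle capacity to specialty 2, is Lipschitz and anchored. Anchoring is used only in our sharpness statements.

The hospital has *no surgeon limits* if $a_k^t\ge B^t$ for all $k,t$. If, in addition, only one job in each specialty has demand, then serving as early as possible is optimal. Indexing those jobs by $s$ and summing by parts gives
$$G(Y,d)=\sum_{s,t}\omega_s^t\min\{d_s,Z_s^t\},\qquad Z_s^t=\sum_{\tau\le t}Y_s^\tau,\qquad \omega_s^t=\beta_s+r_s\mathbf 1\{t=T\}. \tag{3.3}$$

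**Definition 3.1 (Urgency tiers).** The hospital *has $C$ tiers* if each surgeon $k$ has jobs $j(k,1),\dots,j(k,C)$ such that
$$\beta_{j(k,i)}>\beta_{j(k',i+1)}\qquad\text{for all surgeons }k,k'\text{ and all }i<C.$$

Every hospital has one tier. With shared class coefficients, we may take $C$ to be the number of distinct waiting penalties. Classes that differ only in reward do not create additional tiers.

## 3.2 Stochastic Setting

Let the covariates $W\in\mathbb R^{p_W}$ and the demand $D\ge0$ have an arbitrary joint law. Define
$$\Phi_w(Y)=\mathbb E[G(Y,D)\mid W=w],\qquad \operatorname{reg}_w(Y)=\max_{\mathcal Y}\Phi_w-\Phi_w(Y),\qquad \mathcal Y^\circ(w)=\arg\max_{\mathcal Y}\Phi_w.$$
A predictor $h$ earns $J(h)=\mathbb E\,\Phi_W(Y^*(h(W)))$. We compare it with
$$J^\circ=\mathbb E\max_{Y\in\mathcal Y}\Phi_W(Y),\qquad J^{\rm pt}=\mathbb E\sup_{\hat d\ge0}\Phi_W(Y^*(\hat d)).$$
Both suprema can be taken over countable dense sets of allocations, so they are measurable.

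The value $J^\circ$ is the optimum of the contextual stochastic program. The value $J^{\rm pt}$ bounds every point predictor, however it is trained. We write $\mathcal E(h)=J^\circ-J(h)$ for the expected regret.

# 4 Methodology: Finite-Sample Guarantees for Decision-Focused Learning

Given i.i.d. observations $(w_l,d_l)_{l\le N}$ and nonnegative predictors $\{h_\theta:\theta\in\Theta\}$, DFL chooses
$$\hat\theta_N\in\arg\max_{\theta\in\Theta}\frac1N\sum_{l=1}^NG\big(Y^*(h_\theta(w_l)),d_l\big).$$
This is the empirical decision-risk minimizer of [S]. We abbreviate $Y_\theta=Y^*\circ h_\theta$, $J(\theta)=J(h_\theta)$ and $\mathcal E(\theta)=\mathcal E(h_\theta)$.

## 4.1 A Lipschitz optimizer selection

Continuity of the selection can always be arranged.

**Lemma 4.1.** *Fix an order of the coordinates, and let $X^{\rm lex}(d)$ be the lexicographically largest optimal schedule. Then $Y^*(d)=\operatorname{load}(X^{\rm lex}(d))$ is an anchored selection, and*
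$$\|Y^*(d)-Y^*(d')\|_1\le2T\|d-d'\|_1 .$$

## 4.2 Rates for the decision-focused predictor

**Assumption 4.1 (Regularity).** The selection is $\Lambda$-Lipschitz in the $\ell_1$ norms. The set $\Theta$ is a compact subset of a Euclidean ball of radius $R$ in $\mathbb R^p$. Each $h_\theta$ is measurable, and $\|h_\theta(w)-h_{\theta'}(w)\|_1\le L\|\theta-\theta'\|_2$ for all $w$. Here $\Lambda,L>0$.

**Assumption 4.2 (Quadratic growth).** There are $\lambda>0$ and a measurable policy $Y^\circ(w)\in\mathcal Y^\circ(w)$ such that $\operatorname{reg}_w(Y)\ge\frac\lambda2\|Y-Y^\circ(w)\|_1^2$ for almost every $w$ and every $Y$ in the range of $Y^*$.

Set $\Gamma_N(\Theta)=p\log(1+2R\Lambda LN/\bar B)$.

**Theorem 4.1 (In-class rates).** *Let Assumption 4.1 hold, let $\delta\in(0,1)$, and put $\Gamma=\Gamma_N(\Theta)+\log(3/\delta)$.*

*(i) With probability at least $1-\delta$,*
$$\max_\Theta J-J(\hat\theta_N)\le V\sqrt{2\Gamma/N}+4V/N .$$

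*(ii) If Assumption 4.2 also holds, then with probability at least $1-\delta$,*
$$\frac\lambda2\,\mathbb E_W\|Y_{\hat\theta_N}(W)-Y^\circ(W)\|_1^2\le\mathcal E(\hat\theta_N)\le3\min_\Theta\mathcal E+\Big(\frac{8\bar\nu^2}\lambda+16V\Big)\frac\Gamma N .$$

**Remark 4.1.** The strong-concavity assumption of [S] implies Assumption 4.2, by its Lemma 5.3. Under that assumption, both limits in its Theorem 5.1 therefore hold at rate $O(\log N/N)$.

Assumption 4.2 also holds at every horizon in the setting of (3.3), provided the conditional demand densities are at least $f>0$ on $[0,\bar B]$. Indeed, $\Phi_w$ is then strongly concave in $Z$ with modulus $f\min_s\beta_s$. Since $\|Y-Y'\|_1\le2\sqrt{ST}\,\|Z-Z'\|_2$, we may take $\lambda=f\min_s\beta_s/(4ST)$.

# 5 The General Model: Decision Consistency and the Value of Point Forecasts

Theorem 4.1 compares DFL with the best predictor in a class. We now compare it with the best allocation policy.

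## 5.1 The allocations a forecast can induce

Each urgency tier lets the forecast control one period, and the controlled periods can be chosen freely.

**Proposition 5.1 (Control of $C$ periods).** *Let the hospital have $C$ tiers, and let $Y^*$ be a continuous selection. For every $Y\in\mathcal Y$ and every $A\subseteq[T]$ with $|A|\le C$, there is a forecast $\hat d$ such that*
$$Y^*(\hat d)_s^t\ \ge\ \min\Big\{Y_s^t,\sum_{k\in\mathcal K_s}a_k^t\Big\}\qquad\text{for all }s\in\mathcal S,\ t\in A. \tag{5.1}$$

The right side bounds the part of $Y_s^t$ that the specialty could ever use. The proof sets dual prices on the jobs so that all surgeons tie in each period of $A$, through a different tier in each such period. The forecast volumes then resolve these ties. The other periods consume part of the forecast, and a fixed-point argument compensates for this.

## 5.2 Decision-focused training at every horizon

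We allow the hypothesis class to grow with the sample. Its approximation error is
$$\operatorname{app}(\Theta)=J^{\rm pt}-\max_\Theta J .$$

**Assumption 5.1.** The classes $\Theta_N$ satisfy Assumption 4.1, with $\Gamma_N(\Theta_N)=o(N)$ and $\operatorname{app}(\Theta_N)\to0$.

A fixed decision-realizable class obeying Assumption 4.1 qualifies. The assumption can also be met with no knowledge of the distribution.

**Lemma 5.1.** *For each hospital and Lipschitz selection, there is one sequence of histogram classes that satisfies Assumption 5.1 for every law of $(W,D)$.*

**Theorem 5.1 (Decision consistency and its sharp extension).** *Let the hospital have $C$ tiers, and put $\rho=\min\{1,C/T\}$.*

*(i) For every continuous selection and every law, $J^{\rm pt}\ge\rho J^\circ$. Under Assumption 4.1, with $\Gamma$ as in Theorem 4.1, with probability at least $1-\delta$,*
$$J(\hat\theta_N)\ge\rho J^\circ-\operatorname{app}(\Theta)-V\sqrt{2\Gamma/N}-4V/N. \tag{5.2}$$

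*(ii) Under Assumption 5.1, $J(\hat\theta_N)\to J^{\rm pt}$ almost surely. If moreover $T\le C$, then almost surely*
$$\mathcal E(\hat\theta_N)\to0\qquad\text{and}\qquad\mathbb E_W\operatorname{dist}\big(Y_{\hat\theta_N}(W),\mathcal Y^\circ(W)\big)^2\to0. \tag{5.3}$$

*(iii) For all $C<T$ and $\eta>0$, there is a hospital with $C$ tiers such that, for every anchored selection, some demand law gives $J^\circ\ge1$ and $J^{\rm pt}\le C/T+\eta$.*

Theorem 5.1 of [S] is the case of part (ii) with $T=C=1$, two specialties, no surgeon limits and a fixed realizable class.

A hospital with too few tiers can create more. Give each surgeon $T-C$ *empty classes*, whose realized demand is always zero but whose forecasts may be positive. Assign them zero rewards and distinct positive penalties, shared across surgeons and smaller than all existing penalties.

**Corollary 5.1 (Consistency at every horizon).** *Let $T>C$, add the empty classes, and use the selection of Lemma 4.1 and the classes of Lemma 5.1. Then (5.3) holds almost surely for every law, with regret and optimal allocations defined by the original hospital.*

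## 5.3 Necessity of the threshold

The hospital in Theorem 5.1(iii) has rapidly varying capacities. The threshold $T\le C$ is also needed for very regular hospitals, and without anchoring. Call a selection *semialgebraic* if its graph is a semialgebraic set. Lexicographic, minimum-norm and fixed-priority rules are of this type.

**Proposition 5.2.** *Consider $S>T$ specialties, each with one surgeon and $C<T$ classes, and let $B^t=a_k^t=1$. Suppose class 1 has the same coefficients in all specialties, as it does in the shared-coefficient model. For every semialgebraic selection, continuous or not, some demand law gives $J^{\rm pt}<J^\circ$.*

In particular, for these hospitals and selections, fewer than $T-C$ empty classes per surgeon would not suffice.

## 5.4 Stronger guarantees under simpler capacity constraints

Without surgeon limits, one tier can control the specialty totals over a whole block of periods. For $A\subseteq[T]$, let $t_A(t)$ be the first element of $A$ that is at least $t$, or $T+1$ if there is none. With $n_{T+1}=0$, put $\psi_A(t)=n_{t_A(t)}/n_t$, and define
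$$\alpha(T,C)=\max_\mu\min_{t\in[T]}\mathbb E_{A\sim\mu}\psi_A(t)=\min_v\max_{|A|\le C}\sum_tv_t\psi_A(t). \tag{5.4}$$
Here $\mu$ ranges over distributions on sets of at most $C$ periods, and $v$ over probability vectors on $[T]$. The equality is the finite minimax theorem. Write $H_T=\sum_{n=1}^T1/n$.

**Theorem 5.2 (The exact factor without surgeon limits).**

*(i) With $C$ tiers and no surgeon limits, $J^{\rm pt}\ge\alpha(T,C)J^\circ$ for every selection and law.*

*(ii) For all $T$, $C$ and $\eta>0$, there is such a hospital for which every anchored selection admits a law with $J^\circ\ge1$ and $J^{\rm pt}\le\alpha(T,C)+\eta$.*

*(iii) We have $\alpha(T,1)=1/H_T$, and in general*
$$\frac{C\big(1-(eT)^{-1/C}\big)}{1+\log T}\ \le\ \alpha(T,C)\ \le\ \frac{\min\{C,\ 1+C(1-T^{-1/C})\}}{H_T}.$$

Thus $\alpha(T,C)\sim C/\log T$ for fixed $C$ as $T\to\infty$. If instead $C/\log T\to x\in(0,\infty)$, then $\alpha(T,C)\to x(1-e^{-1/x})$. For anchored selections, securing a constant fraction in the worst case takes order $\log T$ tiers without surgeon limits and order $T$ tiers with them.

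Constant capacities give guarantees that do not depend on the horizon.

**Proposition 5.3.** *Suppose $B^t=B$ and $a_k^t=a_k$ for all $t$. For every selection and law, $J^{\rm pt}\ge J^\circ/12$. If there are also $C$ tiers and no surgeon limits, then $J^{\rm pt}\ge(1-2/C)J^\circ$.*

Under its hypotheses, each of these factors can replace $\rho$ in (5.2).

## 5.5 Example: the two-class model with two periods

Take the two-class model of [S] with $T=2$, unit capacities, zero rewards and $(\beta_1,\beta_2)=(3,2)$. Let both demands be uniform on $[0,2]$ and independent of $W$. Then $\varphi(z):=\mathbb E\min\{D_s,z\}=z-z^2/4$ on $[0,2]$. By (3.3), an allocation that uses all capacity has value
$$\sum_{t=1}^2\big[3\varphi(Z_1^t)+2\varphi(t-Z_1^t)\big].$$
This is maximized at $(Z_1^1,Z_1^2)=(4/5,6/5)$, so the specialties optimally share both periods.

The map of [S] always gives the first $q$ units of capacity to specialty 1 and the rest to specialty 2. Its regret is
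$$\tfrac54\Big[\big(\min\{q,1\}-\tfrac45\big)^2+\big(q-\tfrac65\big)^2\Big]\ \ge\ \tfrac1{20}$$
for every forecast. The multi-period regret in [S, Section 5.7] is measured against the best $q$, so it does not register this gap. By Corollary 5.1, one empty class per specialty removes it.

# 6 Conclusion

With Lipschitz tie-breaking and slowly growing classes, one urgency tier per period makes decision-focused training consistent for every demand distribution. With fewer tiers, Theorems 5.1 and 5.2 give the exact worst-case loss for continuous anchored selections. Empty classes supply any missing tiers.

Several questions remain. The exact factors for constant capacities and for shared class coefficients are not determined here. Our guarantees concern global empirical optimizers, and we do not address how to compute them. Finally, Lemma 5.1 gives no rate for the approximation error.

# Appendix A Proofs of Results in Section 4

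**Proof of Lemma 4.1.** The load of an optimal schedule is an optimal allocation, and this selection is anchored with $Y_0=0$.

Schedules correspond bijectively to feasible circulations in the network
$$o\to j\to(k,t)\to(s,t)\to t\to o,$$
where $j$ is a job of $k\in\mathcal K_s$. The arcs $o\to j$, $(k,t)\to(s,t)$ and $t\to o$ have capacities $d_j$, $a_k^t$ and $B^t$; the other arcs are uncapacitated. The arc $j\to(k,t)$ carries $X_j^t$, and the arc $(s,t)\to t$ carries the load. Order signed circulations lexicographically by $(\nu\cdot X,X)$. Every nonzero circulation is then either positive or negative.

By the triangle inequality, it suffices to treat $d'=d+\Delta e_j$ with $\Delta>0$. Let $f$ and $f'$ be the largest feasible circulations for $d$ and $d'$. Decompose
$$f'-f=\sum_l\gamma_l\chi_l,\qquad\gamma_l>0,$$
into unit flows on simple cycles whose signs agree with $f'-f$ on each arc they use.

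For small $\eta>0$, both $f'-\eta\chi_l$ and $f+\eta\chi_l$ lie between $f$ and $f'$ on every arc. The first is feasible for $d'$, so $\chi_l$ is positive. The second must therefore be infeasible for $d$, and the only constraint it can violate is the capacity of $o\to j$.

Hence, if any cycle occurs, $f$ saturates $o\to j$ and every $\chi_l$ increases the flow on that arc. It follows that $\sum_l\gamma_l\le\Delta$. A simple cycle uses at most two arcs at each period node, so it uses at most $2T$ load arcs. ∎

**Proof of Theorem 4.1.** The usual volume argument gives a net of $\Theta$ with radius $\bar B/(\Lambda LN)$ and at most $e^{\Gamma_N(\Theta)}$ points. By (3.2), moving $\theta$ to its nearest net point changes $G(Y_\theta(w),d)$ by at most $V/N$.

(i) Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, empirical and true gains differ by at most $V\sqrt{\Gamma/(2N)}$ on the net. They then differ by at most $V\sqrt{\Gamma/(2N)}+2V/N$ on $\Theta$. An empirical maximizer loses at most twice this amount.

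(ii) Let $U_\theta=G(Y^\circ(W),D)-G(Y_\theta(W),D)$, with empirical mean $\hat U_\theta$. Then $\mathbb EU_\theta=\mathcal E(\theta)$ and $|U_\theta|\le V$. By (3.2) and Assumption 4.2,
$$\mathbb EU_\theta^2\le2\bar\nu^2\mathcal E(\theta)/\lambda .$$
Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, every net point satisfies
$$|\hat U_\theta-\mathcal E(\theta)|\le\sqrt{\frac{4\bar\nu^2\mathcal E(\theta)\Gamma}{\lambda N}}+\frac{4V\Gamma}{3N}\le\frac{\mathcal E(\theta)}2+\Big(\frac{2\bar\nu^2}\lambda+\frac{4V}3\Big)\frac\Gamma N .$$
Passing to an arbitrary $\theta$ adds at most $5V/(2N)$. Since $\Gamma\ge1$, on all of $\Theta$ we have
$$|\hat U_\theta-\mathcal E(\theta)|\le\tfrac12\mathcal E(\theta)+\xi,\qquad\xi=(2\bar\nu^2/\lambda+4V)\Gamma/N .$$
The parameter $\hat\theta_N$ minimizes $\hat U_\theta$. Therefore $\frac12\mathcal E(\hat\theta_N)-\xi\le\frac32\min_\Theta\mathcal E+\xi$, which is the second inequality. The first follows by integrating Assumption 4.2. ∎

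# Appendix B Proofs of Results in Section 5

**Proof of Proposition 5.1.** Write $A=\{t_1<\dots<t_m\}$, where we may assume $m\ge1$, and put $t_{m+1}=T+1$. All forecasts below are supported on the set $\mathcal J_0$ of jobs $j(k,i)$ with $i\le m$.

*Step 1: prices.* Choose $b_1>\dots>b_m>0$ so that $b_i$ is strictly below every tier-$i$ penalty and, for $i<m$, strictly above every tier-$(i+1)$ penalty. Define
$$\pi_i=\sum_{l=i}^mb_l(t_{l+1}-t_l)>0,\qquad u_j=\nu_j^{t_i}-\pi_i\quad\text{for }j\text{ in tier }i .$$
Then $u_j>0$, because $\nu_j^{t_i}\ge\beta_j(t_{m+1}-t_i)>\pi_i$.

For $j$ in tier $i$ we have $\nu_j^{t_l}-u_j=\pi_i+\beta_j(t_i-t_l)$. If $l>i$, then $\pi_i-\pi_l<\beta_j(t_l-t_i)$. If $l<i$, then $\pi_l-\pi_i>\beta_j(t_i-t_l)$. Hence, for $l\le m$,
$$\nu_j^{t_l}-u_j\le\pi_l,\quad\text{with equality exactly when }j\text{ is in tier }l. \tag{B.1}$$

Let $Q_t$ be the polytope of vectors $x\ge0$ on $\mathcal J_0$ that obey the surgeon and room constraints of period $t$. Let
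$$F_t=\arg\max_{x\in Q_t}(\nu^t-u)\cdot x .$$
By (B.1), $F_{t_i}$ consists of the vectors in $Q_{t_i}$ that are supported on tier $i$ and have total volume $\min\{B^{t_i},\sum_ka_k^{t_i}\}$.

For each $t\in A$, choose $x^t\in F_t$ whose specialty loads are at least the right side of (5.1). To obtain it, first distribute those amounts among the surgeons of each specialty. Then add work until the total volume is maximal.

*Step 2: optimal schedules.* For $z\in F:=\prod_{t\notin A}F_t$, define
$$d(z)=\sum_{t\in A}x^t+\sum_{t\notin A}z^t .$$
Every schedule $X$ for $d(z)$ satisfies
$$\nu\cdot X=\sum_t(\nu^t-u)\cdot X^t+u\cdot\sum_tX^t\ \le\ \sum_t\max_{x\in Q_t}(\nu^t-u)\cdot x+u\cdot d(z).$$
The schedule formed from $x$ and $z$ attains equality. Since $u>0$, the optimal schedules for $d(z)$ are exactly those with
$$X^t\in F_t\ \text{ for all }t,\qquad\sum_tX^t=d(z). \tag{B.2}$$

*Step 3: a fixed point.* Define
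$$\Psi(z)=\big\{(X^t)_{t\notin A}:\ X\text{ satisfies (B.2) and }\operatorname{load}(X)\le Y^*(d(z))\big\}\subseteq F .$$
This set is convex. It is nonempty because $Y^*(d(z))$ is an optimal allocation. The graph of $\Psi$ is closed because $Y^*$ is continuous and each $F_t$ is compact.

Kakutani's theorem states that a correspondence from a nonempty compact convex set in Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point. Take $z\in\Psi(z)$, witnessed by $X$. (If $A=[T]$, then $F$ is a single point and this step is immediate.)

Cancelling the periods outside $A$ in (B.2) gives $\sum_{t\in A}X^t=\sum_{t\in A}x^t$. Different periods of $A$ use different tiers, so $X^t=x^t$ for each $t\in A$. Thus $\hat d=d(z)$ satisfies (5.1). ∎

**Proof of Lemma 5.1.** At level $m$, partition $[-m,m)^{p_W}$ into dyadic cubes of side $2^{-m}$. Consider the predictors that are constant on each cube, have coordinates in $[0,m]$, and vanish outside the cubes. Parameterized by their values, they satisfy Assumption 4.1.

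For fixed $m$, the complexity $\Gamma_N$ is $O(\log N)$. We may therefore let $m_N\to\infty$ slowly enough that $\Gamma_N(\Theta_N)=o(N)$. This choice does not depend on the law.

Choose countably many forecasts whose allocations are dense in the range of $Y^*$. For $\eta>0$, let $h(w)$ be the best among sufficiently many of them. By monotone convergence, this gives a measurable, finitely valued $h$ with $J(h)\ge J^{\rm pt}-\eta$.

Let $h_m$ be the conditional average of $h$ on each level-$m$ cube, with value zero on null cubes and outside the cubes. It belongs to the level-$m$ class for large $m$. By martingale convergence, $h_m(W)\to h(W)$ almost surely. Continuity and bounded convergence give $J(h_m)\to J(h)$. Since $\eta$ is arbitrary, $\operatorname{app}(\Theta_N)\to0$. ∎

**Proof of Theorem 5.1.**

*Part (i).* Fix $w$ and $Y\in\mathcal Y^\circ(w)$. For each set $A$ of $\min\{C,T\}$ periods, take $\hat d_A$ from Proposition 5.1.

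Given a realization $d$, let $X$ attain $G(Y,d)$. Its load is at most the right side of (5.1), so its restriction to $A$ is feasible under $Y^*(\hat d_A)$. Hence
$$G(Y^*(\hat d_A),d)\ge\sum_{t\in A}\nu^t\cdot X^t .$$
Averaged over a uniformly random $A$, the right side equals $\rho\,G(Y,d)$. The forecasts $\hat d_A$ do not depend on $d$. Integrating over $d$ therefore shows that some $A$ satisfies $\Phi_w(Y^*(\hat d_A))\ge\rho\,\Phi_w(Y)$. Integrating over $w$ gives $J^{\rm pt}\ge\rho J^\circ$, and Theorem 4.1(i) gives (5.2).

*Part (ii).* Apply Theorem 4.1(i) with $\delta=N^{-2}$. By the Borel–Cantelli lemma and Assumption 5.1, $J(\hat\theta_N)\to J^{\rm pt}$ almost surely. If $T\le C$, then $J^{\rm pt}=J^\circ$, which gives the first limit in (5.3).

Fix a sample sequence along which that limit holds. Every subsequence has a further subsequence along which $\operatorname{reg}_w(Y_{\hat\theta_N}(w))\to0$ for almost every $w$. For such $w$, continuity of $\Phi_w$ and compactness of $\mathcal Y$ force the distance to $\mathcal Y^\circ(w)$ to tend to zero. Bounded convergence gives the second limit along the further subsequence, and hence along the whole sequence.

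*Part (iii).* We describe the construction with general weights, because Theorem 5.2 uses it too.

Fix $\varepsilon\in(0,1/2]$ and put $B^t=\varepsilon^{-2t}$, so that
$$\sum_{\tau<t}B^\tau\le\varepsilon B^t. \tag{B.3}$$
Create groups $g=1,\dots,T$, each with $\lceil\bar B/(\varepsilon B^1)\rceil$ specialties. Every specialty has one surgeon and $C$ classes. Rewards are zero, and class $i$ in group $g$ has penalty
$$\beta_{g,i}=(T+1)^{(C-i)T+g}.$$
The classes form $C$ tiers. A surgeon in group $g$ has $a_k^t=B^t$ for $t\le g$ and $a_k^t=0$ for $t>g$.

Let the selection be anchored at $Y_0$. Each group contains a specialty $s_g$ whose total capacity under $Y_0$ is at most $\varepsilon B^1\le\varepsilon B^g$.

Fix a probability vector $v$. Independently over $g$, and independently of $W$, let class 1 of $s_g$ have demand $B^g$ with probability $v_g/(\beta_{g,1}n_gB^g)\le1$, and demand zero otherwise. All other demands are zero. Thus
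$$s_g\text{ uses at most }B^g\text{ units, and a unit in period }t\text{ adds expected gain at most }\frac{v_gn_t}{n_gB^g}. \tag{B.4}$$
Giving all of period $g$ to $s_g$ earns exactly $v_g$. Therefore $J^\circ\ge1$.

Now take $v_g=1/T$. Fix any forecast, and an optimal schedule $X$ for it with $Y^*\le\operatorname{load}(X)+Y_0$. Call $g$ *active* if $X$ gives $s_g$ positive load in period $g$.

Suppose that $g<g'$ are both active through the same class $i$. Remove a small amount of that class of $s_g$ from period $g$. Move the same amount of that class of $s_{g'}$ from period $g'$ into period $g$. The new schedule is feasible, and the gain per unit is
$$\beta_{g',i}(g'-g)-\beta_{g,i}n_g\ge\beta_{g,i}(T+1-T)>0 .$$
This contradicts optimality, so at most $C$ groups are active.

Specialty $s_g$ cannot work after period $g$. By (B.3), it receives at most $\varepsilon B^g$ before period $g$. If $g$ is inactive, it also receives at most $\varepsilon B^g$ in period $g$. By (B.4), its expected gain is at most $v_g(\mathbf 1\{g\text{ active}\}+2\varepsilon T)$.

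Summing over $g$ gives $J^{\rm pt}\le C/T+2\varepsilon T$. Choose $\varepsilon\le\eta/(2T)$. ∎

**Proof of Corollary 5.1.** The enlarged hospital has $T$ tiers. The new jobs have no realized demand, so $G(Y,D)$, $\Phi_w$ and $\mathcal Y^\circ(w)$ are unchanged. Apply Lemmas 4.1 and 5.1 and Theorem 5.1(ii). ∎

**Proof of Proposition 5.2.** The allocations that use all capacity form a polytope of dimension $(S-1)T$, and $(S-1)T>S(T-1)\ge SC$. Neither taking a semialgebraic image nor taking a closure increases the dimension of a semialgebraic set (Bochnak et al., 1998, Section 2.8). The closure of the range of $Y^*$ therefore has dimension at most $SC$, so it misses some allocation $\tilde Y$ that uses all capacity.

Let $\tilde Z$ be the cumulative capacities of $\tilde Y$. Draw $\tau$ uniformly from $[T]$, independently of $W$. Give class 1 of specialty $s$ demand $D_s=\tilde Z_s^\tau$, and give the other classes no demand. Put $\zeta_t=(n_t-\frac12)/T$.

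We have $\Pr(D_s>z)\ge n_t/T$ for $z<\tilde Z_s^t$, and $\Pr(D_s>z)\le(n_t-1)/T$ for $z>\tilde Z_s^t$. Hence $z\mapsto\mathbb E\min\{D_s,z\}-\zeta_tz$ has the unique maximizer $\tilde Z_s^t$ on $[0,\infty)$.

The positive weights in (3.3) do not depend on $s$ here, so
$$\Phi(Y)=\sum_t\omega^t\Big[\sum_s\big(\mathbb E\min\{D_s,Z_s^t\}-\zeta_tZ_s^t\big)+\zeta_t\sum_sZ_s^t\Big].$$
Since $\sum_sZ_s^t\le t=\sum_s\tilde Z_s^t$, the unique maximizer of $\Phi$ is $\tilde Y$. The maximum of $\Phi$ over the compact closure of the range of $Y^*$ is therefore strictly smaller. ∎

The remaining proofs use two exchange properties of an optimal schedule. Their two-class versions appear in [S, Lemmas C.1 and C.2].

- **(E1)** If a job is unfinished at the end of period $t$, then period $t$ exhausts either the room capacity or that surgeon's limit. Otherwise we could add work in period $t$, or move later work into it, and gain.
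- **(E2)** Without surgeon limits, no job $j$ is served in a period strictly before one in which a job $j'$ with $\beta_{j'}>\beta_j$ is served. Otherwise, swapping work between periods $t<t'$ gains $(\beta_{j'}-\beta_j)(t'-t)$ per unit.

**Lemma B.1 (Control of blocks).** *Suppose there are $C$ tiers and no surgeon limits. For every selection, every $Y\in\mathcal Y$ and every $A\subseteq[T]$ with $|A|\le C$, there is a forecast $\hat d_A$ with the following property. For every $d$ and every schedule $X$ for $d$ with $\operatorname{load}(X)\le Y$,*
$$G(Y^*(\hat d_A),d)\ge\sum_{t:\,t_A(t)\le T}\nu^{t_A(t)}\cdot X^t .$$

**Proof.** Increase $Y$ so that it uses all capacity. Write $A=\{t_1<\dots<t_m\}$ and $t_0=0$, and let block $i$ consist of the periods in $(t_{i-1},t_i]$. In each specialty $s$, choose one surgeon and forecast $\sum_{t\in\text{block }i}Y_s^t$ for that surgeon's tier-$i$ job. All other forecasts are zero.

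The total tier-$i$ forecast equals the capacity of block $i$. By (E1), any optimal schedule finishes the forecast by period $t_m$, and so fills these blocks. By (E2) and induction on $i$, tier $i$ occupies exactly block $i$. Thus $Y^*(\hat d_A)$ gives each specialty at least the same total in each block as $Y$ does.

Now spread each job's block-$i$ work under $X$ over that block, in proportion to its specialty's new capacities. The result is feasible because there are no surgeon limits. Work formerly done in a period $t\le t_m$ is now done no later than $t_A(t)$. ∎

**Proof of Theorem 5.2.**

*Part (i).* Since $r_j\ge0$, we have $\nu_j^\tau\ge(n_\tau/n_t)\nu_j^t$ for $t\le\tau\le T$. Lemma B.1, with $X$ attaining $G(Y,d)$, gives
$$G(Y^*(\hat d_A),d)\ge\sum_t\psi_A(t)\,\nu^t\cdot X^t .$$
Averaged over an optimal $\mu$ in (5.4), the right side is at least $\alpha(T,C)G(Y,d)$. Conclude as in Theorem 5.1(i).

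*Part (ii).* Use the construction in Theorem 5.1(iii), now with $a_k^t=B^t$ for all $k,t$ and with $v$ optimal in (5.4). Statements (B.3) and (B.4) and the bound $J^\circ\ge1$ still hold. Fix a forecast and a schedule $X$ as before.

For each class $i$, let $g_i$ be the largest $g$, if any, such that $X$ serves more than $\varepsilon B^g$ of class $i$ of $s_g$. Let $A$ be the set of these indices, so $|A|\le C$. By (B.3), part of class $i$ of $s_{g_i}$ is served in period $g_i$ or later. By (E2), for $g<g_i$, class $i$ of $s_g$ is not served before period $g_i$.

Fix $g$ and put $\tau=t_A(g)$. Each class $i$ contributes at most $\varepsilon B^g$ to the load of $s_g$ before period $\tau$:

- If $g_i$ is undefined or $g_i<g$, this follows from the definition of $g_i$.
- If $g_i=g$, then $\tau=g$, and it follows from (B.3).
- If $g_i>g$, then $\tau\le g_i$, and the contribution is zero.

Including the anchor, $s_g$ receives at most $(C+1)\varepsilon B^g$ before period $\tau$. By (B.4), its expected gain is at most $v_g[\psi_A(g)+(C+1)\varepsilon T]$. Summing gives $J^{\rm pt}\le\alpha(T,C)+(C+1)\varepsilon T$. Take $\varepsilon$ small.

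*Part (iii).* Relabel period $t$ by $n=n_t\in[T]$. Then $\psi_A=A(n)/n$, where $A(n)$ is the largest element of $A$ not exceeding $n$, or zero if there is none.

For the upper bounds, take $v_n=1/((n+1)H_T)$ for $n<T$ and $v_T=1/H_T$. These weights sum to one and satisfy $\sum_{n\ge\kappa}v_n/n=1/(\kappa H_T)$ for $\kappa\in[T]$. For nonempty $A=\{\kappa_1<\dots<\kappa_m\}$, it follows that
$$\sum_nv_n\frac{A(n)}n=\frac1{H_T}\Big[1+\sum_{i<m}\Big(1-\frac{\kappa_i}{\kappa_{i+1}}\Big)\Big].$$
The bracket is at most $C$. The numbers $\log(\kappa_{i+1}/\kappa_i)$ sum to at most $\log T$. Pad them with zeros to $C$ terms and apply Jensen's inequality to $1-e^{-x}$. This also bounds the bracket by $1+C(1-T^{-1/C})$.

For $C=1$, choose $A=\{\kappa\}$ with probability $1/(\kappa H_T)$. Then $\mathbb EA(n)=n/H_T$ for every $n$, so $\alpha(T,1)=1/H_T$.

For general $C$, put $\ell=(1+\log T)/C$ and draw $U$ uniformly from $[0,1)$. Define
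$$y_i=-1+(i+U)\ell\quad(0\le i<C),\qquad A=\{\lceil e^{y_i}\rceil:0\le i<C\}\subseteq[T].$$
The points $y_i$ have intensity $1/\ell$ on $[-1,\log T)$. The interval $I=(\max\{-1,\log n-\ell\},\log n]$ contains at most one of them. Therefore
$$\mathbb EA(n)\ge\frac1\ell\int_I\max\{1,e^y\}\,dy .$$
The integral is at least $n(1-e^{-\ell})$ if $\log n-\ell\ge-1$, and equals $n$ otherwise. Hence $\alpha(T,C)\ge(1-e^{-\ell})/\ell$, which is the stated lower bound. ∎

**Proof of Proposition 5.3.** Fix $w$ and $Y\in\mathcal Y^\circ(w)$, and put $y_s=\frac1T\sum_tY_s^t$, so that $\sum_sy_s\le B$. Call $k\in\mathcal K_s$ *small* if $a_k\le y_s$, and *large* otherwise.

For a realization $d$, let $X$ attain $G(Y,d)$ and put $v_j=\sum_tX_j^t$. Then
$$G(Y,d)\le\sum_j\nu_j^1v_j=U_{\rm small}+U_{\rm large},$$
where the sum is split by type of surgeon. We construct two forecasts that depend on $Y$ but not on $d$.

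*Small surgeons.* Let $m_s$ be the minimum of $y_s$ and the total limit of the small surgeons of $s$. Select small surgeons in decreasing order of $a_k$, stopping before their total would exceed $y_s$. Their total $\sigma_s$ lies in $[m_s/2,y_s]$.

Let $\hat d_1$ put $Ta_k$ on one job of each selected surgeon. Since $\sum_s\sigma_s\le B$, the unique optimal schedule runs those surgeons at their limits throughout. Hence $Y^*(\hat d_1)_s^t\ge\sigma_s$.

Under this allocation, it is feasible to serve $v_j/(2T)$ of every small surgeon's job in every period. The average of $\nu_j^t$ over $t$ is at least $\nu_j^1/2$. Thus $G(Y^*(\hat d_1),d)\ge U_{\rm small}/4$.

*Large surgeons.* In each specialty with $y_s>0$ and a large surgeon, let $\hat d_2$ put $Ty_s/4$ on one job of the large surgeon with the smallest limit. In any schedule for $\hat d_2$, at most $T/4$ periods are full. Each chosen surgeon is at the limit in fewer than $T/4$ periods. By (E1), an optimal schedule therefore finishes by period $\lceil T/2\rceil$.

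Let $x_s^t\le Y^*(\hat d_2)_s^t$ be the loads of such a schedule. They do not exceed the limit of any large surgeon of $s$. It is therefore feasible to serve $v_jx_s^t/(Ty_s)$ of each large surgeon's job $j$ in period $t$. This serves $v_j/4$ in total, in periods with $\nu_j^t\ge\nu_j^1/2$. Specialties with $y_s=0$ contribute nothing to $U_{\rm large}$. Thus $G(Y^*(\hat d_2),d)\ge U_{\rm large}/8$.

Combining the two cases,
$$G(Y,d)\le4G(Y^*(\hat d_1),d)+8G(Y^*(\hat d_2),d).$$
Integrating over $d$ and $w$ gives $J^\circ\le12J^{\rm pt}$.

*No surgeon limits.* Apply Lemma B.1 with at most $C$ blocks that cover $[T]$, each of length at most $\lceil T/C\rceil$. Each unit is delayed by less than $T/C$ periods, so the loss is at most $(T/C)\sum_j\beta_jv_j$.

The time reversal $Y^{\rm rev}$ of $Y$ is a feasible allocation. Reversing $X$ shows that
$$G(Y,d)+G(Y^{\rm rev},d)\ge(T+1)\sum_j\beta_jv_j .$$
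The conditional expected loss is therefore at most $[\Phi_w(Y)+\Phi_w(Y^{\rm rev})]/C\le2\Phi_w(Y)/C$. Integrating over $w$ completes the proof. ∎

# References

- [S] The source thesis, on decision-focused learning for contextual, multi-period operating-room capacity allocation.
- Beliën, J., and Demeulemeester, E. (2007). Building cyclic master surgery schedules with leveled resulting bed occupancy. *European Journal of Operational Research* 176.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.
- Cameron, C., Hartford, J., Lundy, T., and Leyton-Brown, K. (2022). The perils of learning before optimizing. *AAAI*; arXiv:2106.10349.
- Dias Garcia, J., Street, A., Homem-de-Mello, T., and Muñoz, F. D. (2025). Application-driven learning: A closed-loop prediction and optimization approach applied to dynamic reserves and demand forecasting. *Operations Research*; arXiv:2102.13273.
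- El Balghiti, O., Elmachtoub, A. N., Grigas, P., and Tewari, A. (2019). Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488.
- Er, C., and Liu, M. (2025). Decision-focused bias correction for fluid approximation. Preprint, as described in Liu (2026).
- Goemans, M., and Kleinberg, J. (1998). An improved approximation ratio for the minimum latency problem. *Mathematical Programming* 82.
- Goldberg, A. V., Hartline, J. D., Karlin, A. R., Saks, M., and Wright, A. (2006). Competitive auctions. *Games and Economic Behavior* 55.
- Granot, F., and Veinott, A. F. (1985). Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10.
- Han, J., Hu, M., and Shen, G. (2023). Deep neural newsvendor. arXiv:2309.13830.
- Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.
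- Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*; arXiv:2011.03030.
- Liu, M. (2026). Decision-focused learning: When and why traditional prediction models fail. arXiv:2606.21773.
- Patrick, J., Puterman, M. L., and Queyranne, M. (2008). Dynamic multipriority patient scheduling for a diagnostic resource. *Operations Research* 56.
- Schutte, N., Veviurko, G., Postek, K., and Yorke-Smith, N. (2026). Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.
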